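# One Induction for Lifting Correct-Selection Guarantees to Good-Selection Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A procedure that reliably finds a well-separated best system need not reliably find a good system when the leading systems are close. Eckman and Henderson [2018] show that the first guarantee does imply the second under any of six conditions, three for selection procedures and three for subset-selection procedures. They prove this in five theorems, with different arguments for invariance and monotonicity conditions. We prove all five, at full strength, by one short induction on the number of good systems. The induction step is an inequality about lowering a single system's performance. It is immediate under the monotonicity conditions, and under the invariance conditions it follows by leaving that system out of the final comparison.

# 1 Introduction

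Ranking-and-selection procedures use noisy observations to choose among finitely many systems. Following Bechhofer [1954], many of them control the probability of correct selection (PCS) only when the best system leads all others by at least a tolerance $\delta$. A user can seldom check that such a lead exists. It is more useful to control, in every instance, the probability of good selection (PGS), meaning the probability of choosing a system that trails the best by less than $\delta$.

The main result of Eckman and Henderson [2018], hereafter EH, is that the PCS guarantee lifts to the PGS guarantee under two kinds of conditions. *Invariance* conditions (their Theorems 1 and 4) say that comparisons within a group of systems are unaffected by the performances of outsiders. *Monotonicity* conditions (their Theorems 2, 3 and 5) say that improving a system does not help its rivals. EH trace the first kind to Guiard [1996] and the second to a statement of Hayter [1994]. Their proofs are the simplest we know at this generality. See Hong et al. [2021] for a review of the area.

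This paper makes two contributions:

1. We isolate one inequality under which the guarantee lifts, by a proof that involves neither estimators nor a selection rule.
2. We derive this inequality directly from each of the six conditions, so that one argument replaces the separate proofs of all five theorems.

The proofs are self-contained. We keep the condition labels of EH, and all numbering and comparisons refer to their July 2018 manuscript, not the later journal version [Eckman and Henderson, 2021].

Section 2 fixes notation. Section 3 gives the induction and treats selection procedures, and Section 4 treats subset-selection procedures. Section 5 compares the argument with earlier proofs, and Section 6 concludes.

# 2 The PCS and PGS Guarantees

There are $k\ge 2$ systems, whose performances form the *configuration* $\mu\in\mathbb R^k$. As in EH, the configuration determines the probability measure $\mathbb P_\mu$ governing the procedure. Fix $\delta>0$ and $\alpha\in(0,1)$. The systems in

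$$\mathcal B(\mu):=\{j:\mu_j\le \max_h\mu_h-\delta\}$$

are *bad*, and the others are *good*. The *preference zone* $\mathrm{PZ}(\delta)$ consists of the configurations with exactly one good system.

A procedure returns a random set $I\subseteq\{1,\dots,k\}$. A *selection procedure* is one that always returns a singleton, $I=\{K\}$. The probability of returning no good system is

$$e(\mu):=\mathbb P_\mu\big(I\subseteq\mathcal B(\mu)\big).$$

In the preference zone, this is the probability of missing the best system. The two guarantees are therefore

$$e(\mu)\le\alpha\quad\text{for all }\mu\in\mathrm{PZ}(\delta),\tag{Goal PCS-PZ}$$

$$e(\mu)\le\alpha\quad\text{for all }\mu.\tag{Goal PGS}$$

For subset-selection procedures, EH call these Goals PCSS-PZ and PGSS. We use one pair of names throughout.

# 3 From Goal PCS-PZ to Goal PGS

## 3.1 Lifting by Induction

Given a configuration $\mu$ and a System $i$, let

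$$L:=\{j:\mu_j<\mu_i\}.$$

A *demotion* of System $i$ is a configuration $\nu$ obtained from $\mu$ by decreasing $\mu_i$ alone, to a value no smaller than any $\mu_j$ with $j\in L$. The set $L$ always refers to $\mu$.

**Theorem 1** *A procedure that achieves Goal PCS-PZ achieves Goal PGS whenever the following holds.*

*(C0) For every $\mu$, every $i$, and every demotion $\nu$ of System $i$,*

$$\mathbb P_\mu(I\subseteq L)\le\mathbb P_\nu(I\subseteq L\cup\{i\}).$$

Condition (C0) allows the systems in $L$ to lose probability in a demotion, provided that counting System $i$ among them makes up the loss. The proof demotes the worst good system, as EH do for their monotonicity conditions.

*Proof of Theorem 1.* We show that $e(\mu)\le\alpha$ by induction on the number of good systems. If there is only one, this is Goal PCS-PZ. Otherwise, let $i$ be a worst good system, so that $L=\mathcal B(\mu)$, and demote it to $\nu_i=\max_h\mu_h-\delta$. Another good system performs at least as well as System $i$, so the maximum is unchanged and $\mathcal B(\nu)=L\cup\{i\}$. Condition (C0) now reads $e(\mu)\le e(\nu)$. Since $\nu$ has one fewer good system, $e(\nu)\le\alpha$. □

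## 3.2 Conditions for Selection Procedures

The next statement consists of Theorems 1–3 of EH. For Condition (C1) only, we use their convention that $K$ indexes the largest of the estimators $Y_1,\dots,Y_k$ and that ties have probability zero. (They exclude ties by assuming a joint density.)

**Theorem 2** *A selection procedure that achieves Goal PCS-PZ achieves Goal PGS whenever one of the following holds.*

*(C1) For every set of systems $A$ and every $j\in A$, the probability $\mathbb P_\mu(Y_j>Y_h\text{ for all }h\in A\setminus\{j\})$ depends on $\mu$ only through $(\mu_h)_{h\in A}$.*

*(C6) For all $i\ne j$, the probability $\mathbb P_\mu(K=j)$ is nonincreasing in $\mu_i$.*

*(C7) For every $i$, the probability of selecting a system from $\{j:\mu_j<\mu_i\}$ is nonincreasing in $\mu_i$.*

In Condition (C7), the set is held fixed while $\mu_i$ decreases, which is how EH use it. Recomputing the set could only shrink it. That reading therefore gives a stronger hypothesis and is covered as well.

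*Proof of Theorem 2.* We check Condition (C0). Under Condition (C7), or under Condition (C6) summed over $j\in L$, we have $\mathbb P_\mu(K\in L)\le\mathbb P_\nu(K\in L)$, which suffices.

Under Condition (C1), let $K'$ index the largest estimator other than $Y_i$. Then $K\in\{K',i\}$, and taking $A=\{1,\dots,k\}\setminus\{i\}$ shows that the law of $K'$ does not depend on $\mu_i$. Since $i\notin L$,

$$\mathbb P_\mu(K\in L)\le\mathbb P_\mu(K'\in L)=\mathbb P_\nu(K'\in L)\le\mathbb P_\nu(K\in L\cup\{i\}).\quad\square$$

# 4 Procedures That Return Subsets

EH consider two rules for forming $I$ from the estimators.

- The *restricted rule* [Santner, 1975] has constants $m\in\{1,\dots,k\}$ and $d\in[0,\infty]$. It retains System $j$ if two tests are passed: fewer than $m$ estimators exceed $Y_j$, and none exceeds $Y_j+d$. In terms of the increasing order statistics, this says that $Y_j\ge\max\{Y_{(k-m+1)},Y_{(k)}-d\}$.
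- The *pairwise rule* has random margins $W_{hj}=W_{jh}\ge0$ satisfying $W_{hi}+W_{ij}\ge W_{hj}$ for distinct $h,i,j$. System $h$ *eliminates* System $j\neq h$ if $Y_h-Y_j>W_{hj}$, and the rule retains the systems that are not eliminated.

The next statement consists of Theorems 4 and 5 of EH. Tied estimators are allowed.

**Theorem 3** *A subset-selection procedure that achieves Goal PCS-PZ achieves Goal PGS whenever one of the following holds.*

*(C8) It uses the restricted rule, and for every set of systems $A$, the law of $(Y_j)_{j\in A}$ depends on $\mu$ only through $(\mu_j)_{j\in A}$.*

*(C9) It uses the pairwise rule, and for every set of systems $A$, the joint law of $(Y_j)_{j\in A}$ and $(W_{hj})_{h,j\in A}$ depends on $\mu$ only through $(\mu_j)_{j\in A}$.*

*(C10) For every set of systems $A$ and every $i\in A$, the probability $\mathbb P_\mu(I\cap A\ne\emptyset)$ is nondecreasing in $\mu_i$.*

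Condition (C10) of EH also requires monotonicity in the performances outside $A$, which neither their proof nor ours uses. The proof of Theorem 3 parallels that of Theorem 2 and is given in Appendix A.1.

# 5 Comparison with Other Proofs

Under the invariance conditions, EH lower all good systems except one best system at the same time. They compare that best system with the bad systems and must then put the other good systems back. For subset selection, this last step causes most of the work. It takes a partition of events for each rule, order statistics of a subcollection for the restricted rule, and a maximal eliminating system for the pairwise rule. Under Conditions (C6) and (C7), they instead rearrange sums of selection probabilities along a chain of configurations. They use the chain again for Condition (C10).

We borrow from EH both the order in which systems are lowered and the idea of comparing within a subcollection whose law is unchanged. The new ingredient is the extra index $i$ on the right-hand side of Condition (C0). It costs nothing in the induction, because the demoted system has just become bad. It is also what admits the invariance conditions. For example, independent estimators $Y_j\sim\mathcal N(-\mu_j,1)$ satisfy Condition (C1), yet they violate $\mathbb P_\mu(K\in L)\le\mathbb P_\nu(K\in L)$ whenever $L\ne\emptyset$.

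With this extra index, only one system is ever left out, and the estimator of the best system need not be tracked. The event partitions, subcollection order statistics, maximal eliminator and rearranged sums all disappear.

The saving is in the result as a whole, and particularly in Theorems 2–4 of EH. Their proof for Condition (C1) alone is a five-line calculation, and we do not claim to shorten it in isolation. Here that case adds one display to the common induction. It also uses less: invariance is needed only for the $k$ sets of size $k-1$, whereas their proof draws on sets of every size as $\mu$ varies.

# 6 Conclusions and Future Work

The invariance and monotonicity conditions lift the PCS guarantee for the same reason: lowering the worst good system to the boundary of the bad set cannot decrease the probability of failure. Condition (C0) concerns only the returned set, so it makes sense for sequential elimination procedures, whose final estimators are awkward to define. We have not determined whether the standard procedures of that kind satisfy it.

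# Appendix

## A.1 Proof of Theorem 3

We check Condition (C0). Under Condition (C10), take $A$ to be the complement of $L$, which contains $i$. Passing to complementary events gives $\mathbb P_\mu(I\subseteq L)\le\mathbb P_\nu(I\subseteq L)$, which suffices.

Under Condition (C8) or (C9), let $J$ be the set retained when the rule is applied to the systems other than $i$, with the same estimators, constants and margins. By hypothesis, the law of $J$ does not depend on $\mu_i$. We claim that

$$I\subseteq J\cup\{i\},\qquad\text{and}\qquad J\subseteq I\ \text{ whenever } i\notin I.\tag{1}$$

These are instances of the heritage and outcast properties of choice theory [Chernoff, 1954, Aizerman and Malishevski, 1981]. The use of transitive eliminations below follows Nelson et al. [2001] and EH.

The first inclusion holds because removing a competitor cannot cause a system to be rejected. For the second, suppose that $j\in J\setminus I$; we show that $i\in I$. Adding System $i$ caused System $j$ to be rejected, so $Y_i>Y_j$.

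- *Restricted rule.* Any system that counts against System $i$ in either test also counts against System $j$ in that test. System $j$ passes both tests without System $i$, so System $i$ passes both.
- *Pairwise rule.* System $i$ eliminates System $j$. If some System $h$ eliminated System $i$, then $Y_h>Y_i>Y_j$ and $Y_h-Y_j>W_{hi}+W_{ij}\ge W_{hj}$, contradicting $j\in J$.

This proves (1). Since $i\notin L$, it follows that

$$\mathbb P_\mu(I\subseteq L)\le\mathbb P_\mu(J\subseteq L)=\mathbb P_\nu(J\subseteq L)\le\mathbb P_\nu(I\subseteq L\cup\{i\}).\quad\square$$
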